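# Limited Memory, Learning, and Sequential Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We study extensive-form games played by myopic Bayesians who, as in Fudenberg, Lanzani, and Strack [2026], remember a random sample of past periods. Forgetting makes them experiment. If priors are optimistic, then in every finite game with perfect recall, each limit of stochastic memory equilibria as memory capacity grows is a sequential equilibrium outcome. We compute the exact rates at which players make mistakes. When no best reply goes unused, these rates form a hierarchy of iterated logarithms that determines off-path beliefs, and every regular solution of the resulting conditions is a limit. In generic games of perfect information, players with large finite memories learn approximate backward induction with probability one, while players with perfect memories can become locked into any outcome. The required capacity can be a tower of exponentials whose height is the length of the game.

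## 1 Introduction

People who remember everything can hold a false belief forever. A firm that entered a market and met a price war may stay out from then on, and never discover that the incumbent would now accommodate it. A firm that sometimes fails to remember the episode will sometimes enter again. Its entry gives the incumbent occasions to learn how to respond, and the incumbent's own lapses give others occasions to learn further down the game tree. This paper shows that these lapses provide enough experimentation for sequential equilibrium, and that they determine the beliefs players hold off the equilibrium path.

We use the memory process of Fudenberg, Lanzani, and Strack [2026], henceforth FLS. At each decision a player recalls a random subset of past periods, of expected size $k$, updates as if nothing else had happened, and maximizes her expected payoff in the current period. FLS study a single agent and show that as $k$ grows, stochastic memory equilibria approach self-confirming equilibria, the long-run outcomes under perfect memory. In games, self-confirming equilibrium is a weak prediction that need not even be Nash.

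Large finite memory is much more selective. Theorem 1 shows that in any finite game with perfect recall, the limits are sequential equilibrium outcomes, provided players are optimistic about moves of which they remember nothing. For arbitrary priors, the only obstacle is a move that is never remembered and looks unattractive under the prior. Bad luck, and the way opponents used to play, leave no lasting trace.

Sequential equilibrium leaves the relative likelihood of trembles unspecified, but here trembles are endogenous. A player who recalls $N$ visits to an information set recalls about $(\log N)/J$ uses of an inferior move there, where $J$ is an explicit large-deviation rate. The next player therefore has on the order of $\log N$ observations, and the one after her, following a second mistake, has on the order of $\log\log N$. Theorem 2 turns this hierarchy into a formula for off-path beliefs at every depth and provides a converse.

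These results concern steady states. For generic games of perfect information, Theorem 3 describes the learning process itself, without assuming that it converges. With probability one, play ends up near the backward-induction outcome, and the frequency of every node obeys the iterated-logarithm formula. We then apply the results to signaling, show that the memory needed for backward induction can grow as a tower of exponentials, and extend Theorem 1 to players who know the tree and plan their later moves.

**Related Work** Fudenberg and Levine [1993] obtain Nash equilibrium from the experiments of patient, long-lived Bayesians, and Fudenberg and He [2026a] remove their restriction on the order of limits. Fudenberg and Levine [2006] show that patience need not deliver backward induction. Hart [2002] obtains backward induction from exogenous mutations. Jehiel and Samet [2005] obtain it from exogenous exploration by players who, like ours, evaluate each move by the payoffs that followed it.

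The closest paper is Fudenberg and He [2026b]. When planning horizons are comparable to lifetimes, it obtains subgame-perfect outcomes in perfect-information games where no one moves twice on a path, and shows that this can fail with repeated moves. In signaling games it derives off-path beliefs proportional to population shares divided by Kullback–Leibler information numbers, with a generic converse. Our proof of Theorem 1 uses its device of replacing play at nodes that are observed only boundedly often. The models are not nested, since its agents are patient and need not be optimistic. Our conclusions cover arbitrary information structures, repeated moves, beliefs after many deviations, and, under perfect information, global dynamics.

FLS note that an agent retries a risky arm when she remembers nothing about it. Danenberg and Spiegler [2025] show, in a binary Gaussian model, that an inferior action vanishes very slowly when sample sizes are proportional to choice frequencies. Logarithmic sampling of inferior actions goes back to Lai and Robbins [1985], incomplete learning to Rothschild [1974], and optimistic initial values are standard in reinforcement learning [Sutton and Barto, 2018]. Towers of exponentials arise for a related reason in lower bounds for tree search [Coquelin and Munos, 2007; Orseau and Munos, 2024].

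## 2 The Model

A finite extensive-form game with perfect recall is played once in each period. It has nodes $x$, terminal nodes $z\in Z$, and players' information sets $h$, with disjoint sets of moves $A(h)$. The node that follows $x$ after move $a$ is $xa$. Nature's moves have fixed positive probabilities. A behavior profile $\sigma$ assigns a probability $\sigma(a)$ to every move, including Nature's, and has outcome $P_\sigma\in\Delta(Z)$.

At $z$, player $i$ receives a random payoff in a finite set $Y\subset\mathbb R$ with $|Y|\ge2$. It is drawn independently across players and periods from a full-support distribution $p_{i,z}$ with mean $u_i(z)$. After rescaling utilities, every finite game can be written this way with $Y=\{0,1\}$. Let $\bar u_i=\max_z u_i(z)$, so that $\bar u_i<\max Y$.

**Memory and Beliefs** A player observes her own moves and payoff. Whenever she has to move in period $t+1$, she recalls each past period independently with probability $\min\{1,k/t\}$. Recall is drawn afresh at each decision. Her *database* for move $a$ is the vector $d_a\in\mathbb N^Y$ that counts the payoffs in the recalled periods in which she played $a$.

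For each move she has a full-support prior on $\Delta(Y)$ about the payoff distribution that follows it, and these priors are independent. Let $r_a(d_a)$ be her posterior expected payoff, so $r_a(0)$ is the prior mean. She chooses a move that maximizes $r_a(d_a)$, breaking ties uniformly. Each information set is thus an instance of the FLS decision problem. Section 7 considers players who also use the structure of the game.

**Stochastic Memory Equilibrium** Fix $\alpha\in\Delta(Z)$. If $E$ is a node, move, or information set, let $\alpha(E)$ be the probability that play passes through it, and call

$$N(E)=k\,\alpha(E)$$

its *recall*. Let $p^\alpha_a$ be the distribution of the mover's payoff conditional on $a$. Let $c^{k,\alpha}$ be the behavior profile that results when the counts $d_a(y)$ are independent Poisson variables with means $N(a)p_a^\alpha(y)$, and let $\psi^k(\alpha)$ be its outcome.

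**Definition 1.** A *stochastic memory equilibrium* is an $\alpha\in\Delta(Z)$ with $\alpha=\psi^k(\alpha)$.

Let $\alpha_t$ be the empirical distribution of terminal nodes in the first $t$ periods. The basic results of FLS carry over.

**Proposition 1.** *A stochastic memory equilibrium exists. Almost surely, if $\alpha_t$ converges, its limit is a stochastic memory equilibrium.*

All proofs not given in the text are in the Appendix.

## 3 Sequential Equilibrium

Let $\alpha^n$ be stochastic memory equilibria for capacities $k_n\to\infty$, with behavior $\sigma^n$ and recall $N_n$. The sequence is *settled* if three conditions hold: $\sigma^n$ converges to some $\sigma$; each $N_n(x)$ converges in $[0,\infty]$; and $N_n(x)/N_n(h)$ converges to some $\mu(x)$ whenever $x\in h$ and $N_n(h)\to\infty$. Every sequence has a settled subsequence.

Call $h$ *familiar* if $N_n(h)\to\infty$. A familiar information set can be off the path of $\sigma$. A move at a familiar set is *abandoned* if $N_n(a)\to0$.

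Given a belief $\mu$ on $h$ and a move $a\in A(h)$, let $p_a$ be the distribution of the mover's payoff when she plays $a$ and play then follows $\sigma$. Write $U(a)$ for its mean, and $V(h)=\max_{a\in A(h)}U(a)$.

**Definition 2.** Priors are *optimistic* if $r_a(0)>\bar u_i$ for every move $a$ of every player $i$. They are *responsive* if instead $r_a(d)>\bar u_i$ when $d$ consists of a single observation of $\max Y$.

A Dirichlet prior with any mean is responsive if its total weight is small. For responsive priors we use the selection that FLS make in their analysis of reminders. An equilibrium is *robust* if it is a limit, as $\varepsilon\downarrow0$ with $k$ fixed, of equilibria of the model in which each choice is replaced by a uniform one with probability $\varepsilon$. Robust equilibria exist by Brouwer's theorem and compactness.

**Theorem 1** (Learning Foundation for Sequential Equilibrium). *Consider any finite game with perfect recall and any settled sequence.*

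1. *If priors are optimistic, no move is abandoned and $P_\sigma$ is a sequential equilibrium outcome. The same holds if priors are responsive and the equilibria are robust.*
2. *For arbitrary priors, $P_\sigma$ is a sequential equilibrium outcome of the game obtained by deleting the abandoned moves. The prior mean of an abandoned move at $h$ is at most the payoff $\sum_{a\in A(h)}\sigma(a)U(a)$ obtained there.*

The first step of the proof shows that at a familiar set, the recall of each move tends to zero or infinity. If it had a finite positive limit, the player would often draw a small, favorable database, and would then choose poorly remembered moves too often for them to remain poorly remembered. Optimism makes the empty database favorable, which rules out zero as well. Players therefore optimize at familiar sets.

They need not optimize elsewhere. The second step shows that unfamiliar sets account for only boundedly many memories. Play at those sets can thus be replaced by equilibrium play without changing beliefs or incentives at the familiar ones.

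## 4 Off-Path Beliefs

For a full-support $p\in\Delta(Y)$ with mean $\bar p$, and for $\bar p\le v<\max Y$, define

$$J(p,v)=1-\min_{\theta\ge0}\sum_{y}p(y)e^{\theta(y-v)}.\tag{1}$$

This function is continuous, and it is zero exactly when $v=\bar p$. It is the exponential rate at which a Poisson sample from $p$ becomes unlikely to average more than $v$. For $a\in A(h)$, write $J(a)=J(p_a,V(h))$. When $Y=\{0,1\}$, abbreviating $U=U(a)$ and $V=V(h)$,

$$J(a)=1-\Big(\frac UV\Big)^{V}\Big(\frac{1-U}{1-V}\Big)^{1-V}.\tag{2}$$

Let $L_0(k)=k$ and $L_{\ell+1}(k)=\log L_\ell(k)$.

**Induced Beliefs** From a profile $\sigma$ we construct weights $w_0,w_1,\dots$ on the nodes, starting with $w_0(x)=P_\sigma(x)$. Given $w_\ell$, let $H_\ell$ consist of the information sets outside $H_0\cup\dots\cup H_{\ell-1}$ with $w_\ell(h):=\sum_{x\in h}w_\ell(x)>0$. At these sets the *induced belief* is

$$\mu(x)=w_\ell(x)/w_\ell(h).$$

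Together with $\sigma$, it determines $U(a)$ and $J(a)$ at each $h\in H_\ell$. If $J(a)>0$ for all unused moves at these sets, let $w_{\ell+1}$ be zero at the root, and set

$$w_{\ell+1}(xa)=\begin{cases}\mu(x)/J(a)&\text{if }x\in h\in H_\ell\text{ and }\sigma(a)=0,\\ w_{\ell+1}(x)\,\sigma(a)&\text{otherwise.}\end{cases}\tag{3}$$

The construction ends when $H_\ell$ is empty. Let $H(\sigma)=\bigcup_\ell H_\ell$. The *level* $\ell(x)$ of a node is the least $\ell$ with $w_\ell(x)>0$, and is infinite if there is none.

**Definition 3.** A profile $\sigma$ is *memory-perfect* if, at every stage $\ell$ and every $h\in H_\ell$, the moves it uses are exactly those that maximize $U$ under the induced belief.

This condition does not involve the priors. It also involves only behavior on $H(\sigma)$, because every node that enters the computation receives positive weight at some stage.

If $\sigma^*$ is memory-perfect, the construction applies, with the same sets $H_\ell$, to every nearby $\sigma$ with the same supports on $H(\sigma^*)$. Let $G(\sigma)$ list, for each used move on $H(\sigma^*)$, the difference between its payoff $U$ and the simple average of $U$ over the used moves at its information set. Then $G$ is a continuous vector field on these profiles. Call $\sigma^*$ *regular* if it is an isolated zero of $G$ with nonzero index. Pure memory-perfect profiles count as regular.

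**Theorem 2** (Iterated Logarithms).

1. *In a settled sequence with no abandoned moves, every move $a$ at a familiar set $h$ satisfies*
$$\frac{\log N_n(h)}{N_n(a)}\to J(a).$$
2. *Suppose in addition that $\sigma$ uses every optimal move at every familiar set. Then $\sigma$ is memory-perfect, the familiar sets are those in $H(\sigma)$, and the limit beliefs are the induced ones. Nodes of infinite level have $N_n(x)\to0$, and all other nodes satisfy*
$$N_n(x)\sim w_{\ell(x)}(x)\,L_{\ell(x)}(k_n).$$
3. *Conversely, if priors are optimistic and $\sigma^*$ is a regular memory-perfect profile, there are stochastic memory equilibria, one for each large $k$, whose behavior converges to $\sigma^*$ on $H(\sigma^*)$.*

To see where the logarithms come from, note that an inferior move is chosen with probability roughly $e^{-J(a)N(a)}$. Equilibrium then requires $N(a)\approx N(h)e^{-J(a)N(a)}$, which gives part 1. Taking logarithms erases constant factors, so all information sets in $H_\ell$ generate mistakes on the same scale $L_{\ell+1}(k)$. This is why the weights in (3) can be computed one level at a time.

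The timing of mistakes matters. Two simultaneous mistakes on the path have recall of order $(\log k)^2/k$, and are forgotten. Any number of successive, publicly observed mistakes has unbounded recall, because each is made by a player with far less experience than the one before.

If the limit leaves a best reply unused, part 2 does not apply, and we do not claim that memory-perfect profiles always exist. Theorem 1 and part 1 still apply in that case.

## 5 Learning Backward Induction

Now suppose the game has perfect information, possibly with moves by Nature, and that backward induction selects a unique move at each player's node. Let $\sigma^*$ be the backward-induction profile, and call the other moves of the players *mistakes*. The construction above simplifies. The level $\ell(x)$ is the number of mistakes on the path to $x$, and $w(x):=w_{\ell(x)}(x)$ is given by $w(\text{root})=1$ and

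$$w(xa)=\begin{cases}1/J(a)&\text{if $a$ is a mistake,}\\ w(x)\sigma^*(a)&\text{otherwise.}\end{cases}$$

**Theorem 3** (Global Learning). *Suppose priors are optimistic. For every $\varepsilon>0$ there is $K$ such that for each $k\ge K$, with probability one, every node $x$ satisfies*

$$1-\varepsilon\le\liminf_{t\to\infty}\frac{k\,\alpha_t(x)}{w(x)L_{\ell(x)}(k)}\le\limsup_{t\to\infty}\frac{k\,\alpha_t(x)}{w(x)L_{\ell(x)}(k)}\le1+\varepsilon .$$

The proof must rule out cycles in which a subgame falls out of use, is forgotten, and is then played badly. It has two steps. Working from the end of the game, we show that any subgame with large recall is remembered as having been played nearly correctly, whatever happens in the rest of the tree. Working from the root, we then determine the recall of each node. The second step uses the fact that when the conditional frequency of a move is at its long-run maximum or minimum, that move satisfies the equilibrium equation, even if the other moves do not.

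Optimism alone does not give this conclusion.

**Proposition 2** (Perfect Memory). *Suppose the game has perfect information and no moves by Nature, $Y=\{0,1\}$, and players recall every period. For any full-support priors and any terminal node $z$, there is positive probability that $z$ is reached in all but finitely many periods.*

Since players with capacity $k$ recall everything during the first $k$ periods, the limits $t\to\infty$ and $k\to\infty$ do not commute.

## 6 Applications

### 6.1 Signaling

In a signaling game, Nature draws the sender's type $\theta$ each period, the sender chooses a signal $s$, and the receiver responds to the signal. Write $J(\theta,s)$ for the rate of type $\theta$'s move $s$. Every type's information set has $\log N_n(h)\sim\log k_n$, so part 1 of Theorem 2 gives the following.

**Corollary 1.** *Suppose priors are optimistic and, in the limit of a settled sequence, $s$ is strictly suboptimal for every type. Then the receiver's response to $s$ is a best reply to the belief*

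$$\mu(\theta\mid s)=\frac{1/J(\theta,s)}{\sum_{\theta'}1/J(\theta',s)}.$$

Unlike the formula of Fudenberg and He [2026b], this one does not contain the type probabilities. A sender has fewer memories of being a rare type, and makes proportionally more mistakes when she is one.

For example, take the beer–quiche game of Cho and Kreps [1987], with the sender's payoffs rescaled to success probabilities in the same way for both types. Its sequential equilibrium outcomes are pooling on beer and pooling on quiche. Under pooling on quiche, the weak type gets more than the strong type from quiche and less from beer, whatever the response to beer. By (2), the weak type has the larger $J$ for beer. Part 1 of Theorem 2 then implies that the receiver regards a beer drinker as more likely to be strong, and so does not duel. The strong type would therefore deviate. Hence, with optimistic priors, all stochastic memory equilibria converge to pooling on beer.

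### 6.2 How Much Memory Does Backward Induction Need?

Consider a longer version of the drop-or-pass game of Fudenberg and Levine [2006]. Players $1,\dots,m$ move in turn, and $Y=\{0,1\}$. A player who drops ends the game; she succeeds with probability $1/2$, and everyone else with probability $1/4$. If all pass, each succeeds with probability $3/4$. Backward induction has everyone pass. All moves have the same optimistic prior, which does not depend on $m$. Let $\log^*k$ be the least $\ell$ with $L_\ell(k)\le1$.

**Proposition 3.** *For every $\varepsilon\in(0,1/4)$ there is $C$ such that for all $k\ge C$ and all $m$:*

1. *If $m\le\log^*k-C$, then in every stochastic memory equilibrium the probability that everyone passes is at least $1-\varepsilon$.*
2. *If $m\ge\log^*k+C$, there is a stochastic memory equilibrium in which player 1 drops with probability at least $1-\varepsilon$.*

In this game, capacity $k$ guarantees $\log^*k$ steps of backward induction, up to an additive constant. Long chains of backward induction can therefore fail at any realistic capacity, even though the payoff differences do not shrink with the length of the game.

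## 7 Players Who Plan

We now let players use the structure of the game. Each player knows the tree and observes the terminal node and her own payoff. She has independent Dirichlet priors over play at each opponent's information set, over each move by Nature, and over her payoff distribution at each terminal node.

At $h$ she recalls periods as before. She updates on them and on having reached $h$, computes the value of each move when it is followed by her best continuation plan, and chooses a move with the highest value. Her database now has independent Poisson coordinates with means $k\alpha(z)p_{i,z}(y)$. Definition 1 and Proposition 1 carry over unchanged.

**Theorem 4.**

1. *Suppose that for every $i$, the prior mean of $i$'s payoff at each terminal node exceeds $\bar u_i$. Then in every finite game with perfect recall, every limit of stochastic memory equilibria as $k\to\infty$ is a sequential equilibrium outcome.*
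2. *Suppose instead that players know their own payoff functions. Let the game have perfect information and no moves by Nature, with no player indifferent between two terminal nodes. There is $\eta>0$ with the following property. If at each opponent's node, each player's prior mean gives probability at least $1-\eta$ to the move leading toward her best remaining terminal node, then every such limit is the backward-induction outcome.*

Both parts allow a player to move many times on a path. In the counterexample of Fudenberg and He [2026b], a player enters a subgame only when she intends to experiment again inside it, so her opponent meets only experimenters. Our assumption that recall is drawn afresh at each decision removes this correlation.

## 8 Conclusion

Limited memory can supply the trembles in the definition of sequential equilibrium. Because these trembles are generated by learning, their sizes can be computed, and they identify both the beliefs that support an outcome and the memory needed to sustain it.

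Outside games of perfect information, we have characterized steady states but have not shown that play converges to them. We also leave open the exact off-path beliefs of players who plan, and the outcome when one draw from memory governs all of a player's moves in a period.

## A Appendix

### A.1 Preliminaries

A nonempty set is *invariant* for

$$\dot\alpha=\psi^k(\alpha)-\alpha\tag{4}$$

if each of its points lies on a solution that stays in the set at all positive and negative times.

**Proof of Proposition 1.** The total variation distance between two Poisson laws is at most the difference of their means. Hence $\psi^k$ is Lipschitz, and Brouwer's theorem gives existence.

By the martingale strong law, the empirical frequency with which $z$ is reached and $i$ receives $y$ differs from $\alpha_t(z)p_{i,z}(y)$ by $o(1)$ almost surely. As in Lemma 1 of FLS, Le Cam's inequality then shows that the conditional law of each database is within $o(1)$ of the Poisson law for $\alpha_t$. Since recall is independent across decisions,

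$$\alpha_{t+1}-\alpha_t=\tfrac1{t+1}\big[\psi^k(\alpha_t)-\alpha_t+\xi_{t+1}+o(1)\big],$$

where $\xi$ is a bounded martingale difference sequence. For a bounded process of this form with Lipschitz drift, the accumulation points almost surely form a compact invariant set of (4) [Benaïm, 1999, Propositions 4.1 and 4.2, Remark 4.5, and Theorem 5.7]. An invariant singleton is a fixed point of $\psi^k$. □

The next lemma is a form of the uniform consistency theorem of Diaconis and Freedman [1990]. Write $|d|=\sum_yd(y)$.

**Lemma A.1.** *For every $\delta>0$ there is $M$ such that $r_a(d)$ is within $\delta$ of the sample mean of $d$ whenever $|d|\ge M$.*

*Proof.* Let $f=d/|d|$. The likelihood of $p$ is proportional to $e^{-|d|\mathrm{KL}(f\|p)}$. The divergence is at least $2\epsilon^2$ when $\|p-f\|_{TV}\ge\epsilon$, and at most $\epsilon^2$ on $\{p:p\ge e^{-\epsilon^2}f\}$. The latter set is a translate of a fixed small simplex. It therefore contains one of finitely many fixed nonempty open sets, so its prior probability is bounded below uniformly in $f$. The posterior probability of $\|p-f\|_{TV}\ge\epsilon$ is thus $O(e^{-|d|\epsilon^2})$, uniformly in $f$. □

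**Lemma A.2.** *Let $d$ have independent Poisson coordinates with means $Np(y)$.*

1. *For every $\delta>0$ there is $\kappa>0$ such that $\mathbb P[|r_a(d)-\bar p|>\delta]\le\kappa^{-1}e^{-\kappa N}$ for all $N$ and $p$.*
2. *If $N_n\to\infty$, $p_n\to p$ with full support, and $\bar p<v<\max Y$, then $-N_n^{-1}\log\mathbb P[r_a(d)>v]\to J(p,v)$.*

*Proof.* The event $|d|<\max\{M,N/2\}$ has probability exponentially small in $N$. Conditional on $|d|$, the observations are i.i.d., so Hoeffding's inequality and Lemma A.1 give part 1.

For part 2, take $\delta>0$ small. By Lemma A.1, $r_a(d)>v$ implies either $|d|<M$ or $\sum_yd(y)(y-v+\delta)\ge0$. The first event has probability $e^{-N_n(1+o(1))}$. By Markov's inequality, for each $\theta\ge0$ the second has probability at most

$$\exp\Big(-N_n\Big[1-\sum_yp_n(y)e^{\theta(y-v+\delta)}\Big]\Big).$$

Since $J\le1$, the lower limit of the rate is at least $J(p,v-\delta)$.

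Next let $\theta$ attain the minimum in $J(p,v+\delta)$, and set $q(y)=p(y)e^{\theta(y-v-\delta)}$. The first-order condition is $\sum_yq(y)(y-v-\delta)=0$. The databases $d^n(y)=\lfloor N_nq(y)\rfloor$ thus have sample means tending to $v+\delta$, so $r_a(d^n)>v$ for large $n$. By Stirling's formula,

$$-\frac{\log\mathbb P[d=d^n]}{N_n}\to\sum_y\Big[q(y)\log\frac{q(y)}{p(y)}-q(y)+p(y)\Big]=J(p,v+\delta).$$

Now let $\delta\to0$. □

Write $c$ for $c^{k,\alpha}$, and call $a\in A(h)$ *balanced* if $N(a)=N(h)c(a)$. In equilibrium every move is balanced. The next lemma does not assume equilibrium.

**Lemma A.3.** *Take any sequence $(k_n,\alpha^n)$ such that $N_n(b)\to\infty$ and $p_b^{\alpha^n}\to p_b$ for all $b\in A(h)$. Let $V=\max_b\bar p_b$.*

1. *If $\bar p_a<V$, then $c_n(a)\to0$.*
2. *Suppose some $b$ with $\bar p_b=V$ has $\liminf N_n(b)/N_n(h)>0$. If $a$ is balanced for all large $n$, then $\log N_n(h)/N_n(a)\to J(p_a,V)$.*

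*Proof.* Part 1 follows from Lemma A.2(1). For part 2, balance gives

$$\frac{\log N_n(h)}{N_n(a)}=\frac{-\log c_n(a)}{N_n(a)}+o(1).$$

Databases are independent across moves, so $c_n(a)\ge(1-o(1))\,\mathbb P[r_a>V+\delta]$. The upper limit of the ratio is therefore at most $J(p_a,V+\delta)$ for each small $\delta>0$. This settles the case $\bar p_a=V$.

If $\bar p_a<V-\delta$, then

$$c_n(a)\le\mathbb P[r_a>V-\delta]+\mathbb P[r_b\le V-\delta].$$

The last term is exponentially small in $N_n(b)$, and $N_n(a)=o(N_n(b))$ by part 1 and balance. The lower limit is thus at least $J(p_a,V-\delta)$. Let $\delta\to0$. □

### A.2 Proofs for Section 3

In a settled sequence, $p_a^{\alpha^n}\to p_a$ for every move at a familiar set that has $N_n(a)>0$ for large $n$.

**Lemma A.4.** *In a settled sequence, let $h$ be familiar, let $S=\{a\in A(h):N_n(a)\to\infty\}$, and let $v=\max_{a\in S}U(a)$. Then $\sigma$ uses only moves in $S$ with $U(a)=v$. Every $a\in A(h)\setminus S$ is abandoned and has $r_a(0)\le v$.*

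*Proof.* The set $S$ is nonempty. Moves outside $S$ have bounded recall, so their total probability tends to zero. Posterior means of moves in $S$ converge in probability to their values $U$, which proves the first claim.

Let $a\notin S$, and let $d$ satisfy $r_a(d)>v$. Some move outside $S$ is chosen with probability at least $(1-o(1))\mathbb P[d_a=d]$, so $\mathbb P[d_a=d]\to0$. Such a $d$ exists by Lemma A.1, because $v<\max Y$. If $N_n(a)$ had a positive finite limit, every database would have positive limiting probability. Hence $N_n(a)\to0$. The empty database then has probability tending to one, so $r_a(0)\le v$. □

**Proof of Theorem 1.** We first prove part 2, whose last sentence is in Lemma A.4. In the game without the abandoned moves, define profiles $\tau^n$ as follows. At familiar sets, use $\sigma^n$ conditioned on the retained moves. Assign each remaining information set to a separate agent with its owner's payoff, who must put probability at least $1/n$ on every move. Let these agents play a Nash equilibrium, given the behavior at the familiar sets. For large $n$, $\tau^n$ is totally mixed by Lemma A.4.

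Play under $\sigma^n$ and $\tau^n$ can be coupled to agree until an unfamiliar set is reached or an abandoned move is played. Thus

$$k_n\|P_{\tau^n}-\alpha^n\|_{TV}\le\sum_{h\text{ unfamiliar}}N_n(h)+\sum_{a\text{ abandoned}}N_n(a)=O(1).\tag{5}$$

Along a subsequence, $\tau^n$ and its Bayesian beliefs converge to an assessment $(\tau,\nu)$. It is consistent in the sense of Kreps and Wilson [1982], and $P_\tau=P_\sigma$.

If $a$ is a retained move at a familiar set, then $N_n(a)\to\infty$. By (5), the distributions of play conditional on $a$ under $P_{\tau^n}$ and $\alpha^n$ have the same limit. The payoff to $a$ under $(\tau,\nu)$ is therefore $U(a)$. Since $\tau=\sigma$ at familiar sets, Lemma A.4 shows that $\tau$ uses only optimal moves there.

At any other set, a move that is strictly suboptimal under $(\tau,\nu)$ has probability $1/n$ for large $n$, so $\tau$ does not use it. In a finite game with perfect recall, a consistent assessment with no profitable deviation at a single information set is a sequential equilibrium [Hendon et al., 1996]. This proves part 2.

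For part 1, it remains to show that no move is abandoned. Under optimism this follows from $r_a(0)>\bar u_i\ge v$.

Suppose priors are responsive and the equilibria are robust. Choose equilibria with trembles $\varepsilon_n\in(0,1/2)$ whose recalls $\tilde N_n$ differ from $N_n$ by $o(1)$. All these recalls are positive. Suppose $S\ne A(h)$ at a familiar $h$, and let $\lambda_n\to0$ be the largest value of $\tilde N_n(a)$ over $a\in A(h)\setminus S$. Let $\underline p=\min_{i,z,y}p_{i,z}(y)$. With probability at least $\underline p\lambda_ne^{-\lambda_n}$, the database of the maximizing move is a single observation of $\max Y$. In that case it beats every move in $S$ with probability $1-o(1)$. Hence

$$|A(h)|\lambda_n\ge\sum_{a\in A(h)\setminus S}\tilde N_n(a)\ge\big(\tfrac12-o(1)\big)\tilde N_n(h)\,\underline p\,\lambda_n,$$

which contradicts $\tilde N_n(h)\to\infty$. □

### A.3 Proofs for Section 4

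Let $\beta^n\to\sigma$ be any behavior profiles, let $k_n\to\infty$, and put $N_n=k_nP_{\beta^n}$ and $L_\ell=L_\ell(k_n)$. With weights constructed from $\sigma$, consider two statements.

- $(R_\ell)$: $N_n(x)/L_\ell\to w_\ell(x)$ for every node of level at least $\ell$.
- $(M_\ell)$: every unused move at a set in $H_\ell$ has $J(a)>0$ and $N_n(a)\sim L_{\ell+1}/J(a)$.

Statement $(R_0)$ is immediate. All nodes of a set $h\in H_\ell$ have level at least $\ell$. So $(R_\ell)$ implies that $N_n(h)\sim w_\ell(h)L_\ell$, that $\log N_n(h)\sim L_{\ell+1}$, and that beliefs at $h$ converge to the induced belief.

**Lemma A.5.** *If $(R_j)$ and $(M_j)$ hold for all $j\le\ell$, then $(R_{\ell+1})$ holds. If they hold at all stages, then $N_n(x)\to0$ at every node of infinite level.*

*Proof.* We argue by induction down the tree. Let $xa$ have level at least $\ell+1$. If $x$ does too, then $N_n(xa)/L_{\ell+1}\to w_{\ell+1}(x)\sigma(a)$. This agrees with (3), since $\mu(x)=0$ if $x$ belongs to a set in $H_\ell$.

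Otherwise $x$ has level $e\le\ell$. Then $\sigma(a)=0$, the node $x$ belongs to some $h\in H_j$ with $j\le e$, and

$$N_n(xa)=N_n(x)N_n(a)/N_n(h).$$

If $j=e$, then $\mu(x)>0$, so $w_{e+1}(xa)>0$, which forces $e=\ell$. Thus $N_n(xa)/L_{\ell+1}\to\mu(x)/J(a)$, as required. If $j<e$, then $w_{\ell+1}(xa)=0$ and

$$N_n(xa)=O(L_eL_{j+1}/L_j)=O(L_{j+1}^2/L_j)\to0.$$

The first node of infinite level on any path falls under this last case, which proves the second claim. □

**Proof of Theorem 2.** Part 1 follows from Lemmas A.3 and A.4, taking $b$ to be any move that $\sigma$ uses.

For part 2, suppose $(R_\ell)$ holds. Each $h\in H_\ell$ is then familiar, and its limit belief is the induced one. By Lemma A.4 and the hypothesis, the used moves at $h$ are exactly the optimal ones. Part 1 gives $(M_\ell)$. Induction using Lemma A.5 completes the argument.

For part 3, let $H^*=H(\sigma^*)$, and let $A^*(h)$ be the support of $\sigma^*$ at $h\in H^*$. Among the profiles on $H^*$ with these supports, take a small closed ball $\mathcal B$ around $\sigma^*$ on which unused moves remain strictly suboptimal and $G$ has no other zero. Let $m$ be the first stage at which $H_m$ is empty, and put $\eta_k=1/L_m(k)$.

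Let $\tau$ specify a probability in $[0,\eta_k]$ for each unused move on $H^*$, and a mixed action at each set outside $H^*$. For large $k$, a pair $(\sigma,\tau)$ with $\sigma\in\mathcal B$ defines a profile $\beta$, in which the remaining probability at $h\in H^*$ is divided according to $\sigma$. Let $c=c^{k,P_\beta}$. Define $\Phi_k(\sigma,\tau)$ to equal $\min\{c(a),\eta_k\}$ for unused moves on $H^*$, and to equal $c$ outside $H^*$. For $a\in A^*(h)$, define

$$E_k(\sigma,\tau)(a)=c(a)-\sigma(a)\sum_{b\in A^*(h)}c(b).$$

*Claim.* Suppose $k_n\to\infty$, $\sigma^n\to\sigma$ in $\mathcal B$, and $\tau^n=\Phi_{k_n}(\sigma^n,\tau^n)$. Then $c_n(a)\le\eta_{k_n}$ for all unused moves on $H^*$ and all large $n$, and

$$E_{k_n}\cdot G(\sigma^n)\to\sum_{h\in H^*}\Big[V(h)-\sum_{a\in A^*(h)}\sigma(a)U(a)\Big],\tag{6}$$

where $U$ and $V$ are computed from $\sigma$ and its induced beliefs.

To prove the claim, we may pass to subsequences along which $\beta^n$ and all recalls converge. Suppose $(R_\ell)$ holds, and let $h\in H_\ell$. Since $\ell<m$, we have $\eta_{k_n}\ge N_n(h)^{-1/2}$ for large $n$. Moves in $A^*(h)$ have recall of order $N_n(h)$.

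If some moves at $h$ had bounded recall, optimism and Lemma A.2(1) would keep their total choice probability $c_n$ away from zero. Along a subsequence, one of them would then have $\beta^n(a)=\eta_{k_n}$, and hence $N_n(a)\ge N_n(h)^{1/2}$. This is a contradiction, so all recalls at $h$ diverge.

If an unused move had $c_n(a)>\eta_{k_n}$ infinitely often, then again $N_n(a)\ge N_n(h)^{1/2}$ for those $n$. Since $a$ is strictly suboptimal, Lemma A.2(1) would give $c_n(a)=o(N_n(h)^{-1/2})$, another contradiction. Unused moves are therefore eventually balanced. Lemma A.3 gives $(M_\ell)$, and Lemma A.5 gives $(R_{\ell+1})$. By induction this holds at every stage. Finally, by Lemma A.3(1), $c_n$ concentrates on the maximizers of $U$, which lie in $A^*(h)$. This yields (6) and proves the claim.

The limit in (6) is positive unless $G(\sigma)=0$. By compactness, for all large $k$, every solution of $\tau=\Phi_k(\sigma,\tau)$ has $c(a)\le\eta_k$ for the unused moves, and has $E_k\cdot G>0$ if $\sigma\in\partial\mathcal B$.

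Extend $E_k$ and $\Phi_k$ to all vectors $\tau$ by nearest-point projection onto their convex domain. Let $\mathcal B'$ be a ball centered at zero that contains this domain in its interior. The homotopies

$$\big((1-s)E_k+sG,\ \tau-\Phi_k\big)\qquad\text{and}\qquad\big(G,\ \tau-(1-s)\Phi_k\big),\qquad s\in[0,1],$$

have no zeros on the boundary of $\mathcal B\times\mathcal B'$. Hence the degree of $(E_k,\tau-\Phi_k)$ equals the index of $G$ at $\sigma^*$, and this map has a zero. If $\sigma^*$ is pure, this step is Brouwer's theorem for $\Phi_k$.

At a zero we have $\beta=c$, so $P_\beta$ is a stochastic memory equilibrium. By (6), every limit of the associated $\sigma$ is a zero of $G$, and so equals $\sigma^*$. □

### A.4 Proofs for Section 5

**Proof of Theorem 3.** By the proof of Proposition 1, it suffices to establish the bounds on all compact invariant sets of (4). At a maximizer or minimizer of a smooth function on such a set, the function's time derivative is zero.

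Let $I(x)=k\psi^k(\alpha)(x)$. Then $\dot N(x)=I(x)-N(x)$ and $\dot N(xa)=I(x)c(a)-N(xa)$. Thus, for any constant $s$,

$$g=N(xa)-sN(x)\quad\Longrightarrow\quad\dot g=I(x)\,(c(a)-s)-g.\tag{7}$$

*Step 1.* We show that for every node $x$ and $\delta>0$ there is $M$, independent of $k$, such that on every compact invariant set,

$$N(x)\ge M\quad\Longrightarrow\quad\|\alpha(\cdot\mid x)-P_{\sigma^*}(\cdot\mid x)\|_{TV}\le\delta.$$

Here $P_{\sigma^*}(\cdot\mid x)$ is the backward-induction outcome of the subgame at $x$. The statement is trivial at terminal nodes. If it holds at the children of $x$, it is enough to show that $N(xa)/N(x)$ is uniformly close to $\sigma^*(a)$ when $N(x)$ is large. At Nature's nodes, (7) with $s=\sigma^*(a)$ shows that both extreme values of $g$ are zero, so the ratio equals $\sigma^*(a)$.

Let player $i$ move at $x$, with move set $A$ and backward-induction move $a^*$. Let $U$ denote backward-induction payoffs. Choose $\gamma>0$ less than $\min_{b\in A}r_b(0)-\bar u_i$ and less than half of each gap $U(a^*)-U(b)$, $b\ne a^*$. By the induction hypothesis and Lemma A.2(1), there is $M_1$ such that, with probability at least $1/2$, all moves with $N(xb)>M_1$ have posterior means within $\gamma$ of $U(b)$.

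Let $T=\{b:N(xb)\le M_1\}$ and $\kappa=e^{-M_1}/2$. If $T$ is empty, then $c(a^*)\ge1/2$. Otherwise a given member of $T$ has an empty database with probability at least $e^{-M_1}$, so $\sum_{b\in T}c(b)\ge\kappa$.

The function $\phi(u)=eM_1(1-e^{-u/M_1})$ is increasing, has $\phi'\ge1$ on $[0,M_1]$, and satisfies $u\phi'(u)\le\phi(u)\le eM_1$. In both cases, therefore,

$$c(a^*)+\sum_{b\in A}\phi'(N(xb))\,c(b)\ge\kappa.$$

It follows that $f=\kappa N(x)-N(xa^*)-\sum_b\phi(N(xb))$ satisfies

$$\dot f\le I(x)\Big[\kappa-c(a^*)-\sum_b\phi'(N(xb))c(b)\Big]-f\le-f.$$

Evaluating this at a maximizer shows that $f\le0$ on the invariant set. Hence

$$N(xa^*)\ge\kappa N(x)-eM_1|A|.\tag{8}$$

Now let $a\ne a^*$ and $\delta>0$. If $N(xa)$ is large, then so is $N(xa^*)$, by (8). So there is $M_2>0$ such that $N(xa)\ge M_2$ implies $c(a)\le\delta$. If the maximum of $g=N(xa)-\delta N(x)$ were at least $M_2$, (7) would give $\dot g<0$ at the maximizer. Hence $N(xa)\le\delta N(x)+M_2$, which completes Step 1.

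*Step 2.* Take any $k_n\to\infty$ and compact invariant sets $C_n$. We show by induction from the root that

$$N(x)\sim w(x)L_{\ell(x)}(k_n)\quad\text{uniformly on }C_n.\tag{9}$$

Since the sequences are arbitrary, this proves the theorem. At the root, $N=k_n$. Suppose (9) holds at $x$. Step 1 gives (9) at every child with $\sigma^*(a)>0$, so it remains to treat mistakes.

A player's move with positive recall has positive choice probability, because it may be the only move recalled, with many observations of $\max Y$. Hence $I(x)>0$ on $C_n$ for large $n$. Let $a$ be any move at $x$, and let $s$ be the minimum or maximum of $N(xa)/N(x)$ on $C_n$. Where $s$ is attained, the function $g$ in (7) has an extreme value of zero, so $c(a)=s$. That is, $a$ is balanced at these points.

We next show that every $N(xa)$ diverges uniformly. Order the moves by decreasing prior mean, and suppose this is known for those before $a$. For large $n$, each rival $b$ has posterior mean at most $r_a(0)$ with probability at least $\kappa$. If $N(xb)>M_1$, this follows from the choice of $M_1$. Otherwise $b$ comes after $a$ in the order, and an empty database for $b$ suffices. Hence

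$$c(a)\ge\kappa^{|A|}e^{-N(xa)}/|A|.$$

At the minimizer of $N(xa)/N(x)$, balance now gives $N(xa)e^{N(xa)}\to\infty$. By (9), $N(x)$ is constant on $C_n$ up to a factor $1+o(1)$, so $N(xa)\to\infty$ uniformly.

By Step 1, the payoff distributions after all moves at $x$ converge uniformly to their backward-induction values, and $N(xa^*)/N(x)\to1$. For a mistake $a$, Lemma A.3 therefore gives

$$N(xa)\sim\frac{\log N(x)}{J(a)}\sim\frac{L_{\ell(x)+1}(k_n)}{J(a)}$$

at both the minimizer and the maximizer of $N(xa)/N(x)$. Using (9) at $x$ once more gives (9) at $xa$. □

**Proof of Proposition 2.** Consider the history in which all payoffs are zero and ties are broken in a fixed way. Each finite part of it has positive probability. The posterior mean of a move used infinitely often tends to zero, while that of a move used finitely often stays at a positive value. So at a node reached infinitely often, all moves are used infinitely often. Thus every terminal node is reached infinitely often, and all posterior means tend to zero.

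Fix $\delta>0$ with $3\delta<\min_iu_i(z)$. Stop this history at a period in which all posterior means are below $\delta$ and $z$ is reached. Starting with that period, let all players succeed $m$ times in a row. A success strictly raises a posterior mean, so $z$ is reached in each of these periods.

With positive probability, all running averages of each player's subsequent payoff draws at $z$ are at least $3\delta$, by the strong law and independence. If $m$ is large, Lemma A.1 then keeps the posterior means of the moves leading to $z$ at or above $2\delta$ forever. Their rivals remain below $\delta$. □

### A.5 Proofs for Section 6

**Proof of Proposition 3.** Consider a node with recall $N$ and two balanced moves whose success probabilities lie in $[1/4,3/4]$. There are constants $\kappa\in(0,1)$, $M$, and $B\ge1$, depending only on the prior, such that:

- (a) Each move has $c(a)\ge\kappa e^{-N(a)}$, and $N(a)\ge\frac12\log N$ if $N\ge M$.
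- (b) If $N\ge M$ and the success probabilities differ by at least $1/8$, the worse move has $N(a)\le B\log N$.

For (a), the rival's posterior mean is at most the common prior mean with probability bounded away from zero. This follows from Lemma A.2(1) when its recall is large, and from the chance of an empty database otherwise. Considering an empty database for $a$ gives the first inequality, and balance gives the second. If (b) failed for all constants, there would be a sequence with $N\to\infty$, convergent success probabilities, and $N(a)/\log N\to\infty$. Both recalls diverge by (a), so this contradicts Lemma A.3.

Let $N_j$ be the recall of player $j$'s node, so $N_1=k$, and write $L_j=L_j(k)$.

*Part 1.* By taking $C$ large we can make $L_{m-1}$ as large as we wish. By (a) and induction, $N_j\ge L_{j-1}/4$ for all $j\le m$. Put $\varepsilon_j=2L_{j-1}^{-1/2}$. For large $C$, we have $\sum_{j\le m}\varepsilon_j\le\varepsilon$ and $B(\log N_j)/N_j\le\varepsilon_j$. If every player $l>j$ drops with probability at most $\varepsilon_l$, then passing succeeds for $j$ with probability at least $5/8$. By (b), $j$ drops with probability at most $\varepsilon_j$. Backward induction on $j$ proves the claim.

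*Part 2.* Let $M'=\max\{M,4B^2\}$, and choose $q$ with $(1-\kappa e^{-M'})^q\le1/4$. Suppose $m-q\ge\log^*k$. Modify the map from behavior profiles to choice probabilities as follows: for each $j\le m-q$, generate the database for passing with its success probability capped at $3/8$. The modified map is continuous, so it has a fixed point.

At this fixed point, (b) gives $N_{j+1}\le B\log N_j$ whenever $j\le m-q$ and $N_j\ge M$. If $N_j\le2BL_{j-1}$ and $L_{j-1}\ge2B$, then $B\log N_j\le2BL_j$. Iterate until either $N_j<M$ or $L_j<2B$. Since $N_j$ is nonincreasing, this shows that $N_j\le M'$ for all $j>\log^*k$.

By (a), the last $q$ players then all pass with probability at most $1/4$. So passing succeeds with probability at most $3/8$ for every $j\le m-q$. The cap has no effect, and the fixed point is a stochastic memory equilibrium. By (b), player 1 passes with probability at most $B(\log k)/k$, which is below $\varepsilon$ for large $C$. □

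### A.6 Proofs for Section 7

**Proof of Theorem 4.** Pass to a settled subsequence.

*Part 1.* Fix player $i$, and treat Nature's nodes as singleton information sets. Let $\hat\sigma$ be her posterior mean profile. Thus $\hat\sigma(a)=(d(a)+\gamma_a)/(d(h)+\gamma_h)$, where $d$ counts recalled visits, the $\gamma_a$ are prior weights, and $\gamma_h=\sum_{a\in A(h)}\gamma_a$. Define $\hat\sigma$ at her own sets by the same formula with arbitrary positive weights. Put $\hat N=k_nP_{\hat\sigma}$.

We claim that $\hat N(x)/N_n(x)\to1$ in probability if $N_n(x)\to\infty$, and that otherwise $\hat N(x)$ is bounded in probability. This holds at the root. Suppose it holds at $x\in h$, and consider $xa$.

- If $N_n(x)$ is bounded, use $\hat N(xa)\le\hat N(x)$.
- If $N_n(x)$ and $N_n(a)$ diverge, then $\hat\sigma(a)/\sigma^n(a)\to1$ in probability, so $\hat N(xa)/N_n(xa)\to1$ in probability.
- If $N_n(x)$ diverges and $N_n(a)$ is bounded, then $N_n(xa)$ is bounded. Also $\hat\sigma(a)=O_P(1/N_n(h))$ and $\hat N(x)=O_P(N_n(h))$, so $\hat N(xa)=O_P(1)$.

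This proves the claim.

For a move $a$ of $i$, let $\Omega(a)$ consist of her information sets and the terminal nodes that can follow $a$ with no intervening move of hers. By perfect recall, these partition the plays through $a$. Posteriors are independent, and no information set is crossed twice, so her value for $a$ is

$$\hat U(a)=\sum_{\omega\in\Omega(a)}\frac{\hat N(\omega)}{\hat N(a)}\hat W(\omega).$$

Here $\hat W(z)$ is her posterior mean payoff at $z$, and $\hat W(h')=\max_{b\in A(h')}\hat U(b)$. Her own move probabilities cancel from the ratios. The true conditional payoff to $a$ satisfies the same formula with $N_n$ in place of $\hat N$, and with the true conditional payoffs $W_n(\omega)$ in place of $\hat W(\omega)$.

We show by backward induction over her familiar sets $h$ that $\hat W(h)-W_n(h)\to0$ in probability. Let $a\in A(h)$ have $N_n(a)\to\infty$. Terms with bounded $N_n(\omega)$ vanish from both sums. The other terms agree asymptotically, by the claim, Lemma A.2(1), and the induction hypothesis. Hence $\hat U(a)\to U(a)$ in probability.

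If some $a\in A(h)$ had bounded recall, then with probability bounded away from zero no play through $a$ would be recalled. In that event $\hat U(a)$ is an average of prior means, and exceeds $\bar u_i$ by a fixed margin. Moves with bounded recall would then be chosen with probability bounded away from zero, which is impossible at a familiar set.

So all moves at $h$ have divergent recall, and $\sigma$ uses only maximizers of $U$. Both $\hat W(h)$ and $W_n(h)$ tend to $V(h)$, which completes the induction. Divergent recall and optimality at familiar sets are all that the construction of $(\tau,\nu)$ in the proof of Theorem 1 requires.

*Part 2.* Let $u_i^*(x)$ be $i$'s backward-induction payoff at $x$. Let $\hat W_i(x)$ be her perceived value, computed by maximizing at her own nodes and averaging with her posterior means at the others. We show by backward induction over nodes with $N_n(x)\to\infty$ that $\sigma$ prescribes the backward-induction move at $x$, and that $\hat W_i(x)\to u_i^*(x)$ in probability for every $i$. This is trivial at terminal nodes.

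Let $j$ move at $x$, with backward-induction move $a^*$. Suppose $N_n(a^*)$ is bounded. With probability bounded away from zero, $j$ recalls no play through $a^*$. Then $\hat W_j(xa^*)$ is within $O(\eta)$ of her best terminal payoff below $xa^*$, where the constant depends only on the game. For small $\eta$, this exceeds $u_j^*(xb)$ by a fixed margin for every $b\ne a^*$. By the induction hypothesis, moves with bounded recall are then chosen with probability bounded away from zero, a contradiction.

Thus $N_n(a^*)\to\infty$. Rivals with bounded recall have vanishing probability, and the other rivals lose to $a^*$ with probability tending to one. So $\sigma(a^*)=1$. It follows that $a^*$ attains $j$'s maximum with probability tending to one, and that each other player's posterior mean for $a^*$ tends to one in probability. Hence $\hat W_i(x)\to u_i^*(x)$ for every $i$. Following the backward-induction path from the root proves the result. □
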